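# Optimal separation of concentric mixtures of Mallows models for top-$k$ rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A concentric mixture of two Mallows models describes expert and non-expert voters who share a consensus ranking of $n$ items and report their top $k$. Collas and Irurozki stated that the two groups can be separated, given enough voters, when the ratio $c$ of their mean distances to the consensus exceeds 2. We determine when separation is in fact possible. For every fixed $c>1$ we give a near-linear time algorithm that knows neither the consensus nor the dispersions, and whose error exponent is arbitrarily close to that of an oracle who knows both. Its sample size is optimal up to a constant for each fixed proportion of experts. For fixed $c$ and a fixed proportion, all $m$ voters can be labelled correctly if and only if, up to constants, $\log m\le\min\{k,\mu_b,mk^3/\mu_b\}$, where $\mu_b$ is the mean distance of a non-expert. We also find the optimal sample complexity of ordering two consecutive items from top-$k$ rankings, and show that Borda attains it.

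## 1 INTRODUCTION

When there are many items, voters usually report only their $k$ favourites, in order. A standard model for such data is the Mallows model (MM) [11, 17], in which the probability of a ranking decays at an exponential rate $\theta$ with its Kendall distance to a consensus $\sigma_0$. A mixture of MMs is *concentric* when its components have the same consensus and differ only in $\theta$.

**Real world motivation.** A panel of $m$ voters contains a proportion $r$ of experts, whose lists have mean distance $\mu_g$ to the consensus. The other voters have mean distance $\mu_b=c\mu_g$. We want to find the experts, and there is no answer key to grade them against.

Collas and Irurozki [8, Theorem 4] state that, for $c>2$, an $O(m^2)$ algorithm separates the two groups with probability $1-\epsilon$ once

$$m>\Big(\frac{n(n-1)}{(c-2)\,r\,\mu_g}\Big)^2\,\frac{\log(2/\epsilon)}2. \tag{1}$$

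No lower bound on $m$ alone can give this conclusion. Both components give positive probability to every list, so for fixed parameters exact separation becomes less likely as $m$ grows (Theorem 8). The Hoeffding step in [8] concentrates the score of a voter around its mean *given that voter's list*, which differs from the mean of the component. So the conditions for separation were open, even for $c>2$.

**Our contributions.**

- We separate the groups for every $c>1$, in near-linear time (Theorem 6). For bounded $c$ the error exponent is arbitrarily close to the Chernoff information, which is optimal. For $c>2$ the sample size is at most of order $(n/k)r^{-2}\log(2/\epsilon)$, whereas (1) is at least of order $(n/k)^2r^{-2}\log(2/\epsilon)$. For fixed dispersions it is of order $r^{-1}\log(2/\epsilon)$, whatever $n$ is.
- We treat panels too small for this algorithm (Theorem 7) and prove matching lower bounds (Theorem 8). This gives the threshold for exact separation, with the sharp constant on large panels (Corollary 9).
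- We replace the Borda bound of [8, Theorem 7] by a tight one (Theorem 10).

**Related work.** Algorithms for learning mixtures of MMs appear in [2, 7, 16, 18]. They aim at the parameters, including the centres. From top-$k$ lists the full centre can cost exponentially many samples, so we have to classify without it. The dispersion can be estimated from a single ranking when the centre is known [4]. Consensus recovery is studied for complete rankings in [5] and for rankings of prescribed subsets in [12]. Hosseini, Mandal and Puhan [14] recover the consensus of concentric mixtures using additional predictions made by the voters. Chen et al. [6] cluster complete rankings by their correlations with given reference rankings, under concentration and margin assumptions.

The Chernoff information is known to bound the clustering exponent in general mixtures [9], and Theorem 8(a) is an instance of that principle. It is attained in [9] for certain location-scale and exponential families. Following a rough estimate by an individual likelihood test is a scheme we borrow from community detection [1, 13]. A second regime, limited by the sample size, also occurs in Gaussian mixtures [19]. Our main task is to show that a very inaccurate Borda ranking suffices for the test, once its inversion counts are truncated.

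Section 2 fixes notation. Section 3 collects facts on top-$k$ lists. Section 4 contains the main results, and Section 5 concludes. All proofs are in the supplementary material.

## 2 PRELIMINARIES

Let $\sigma(i)$ be the rank of item $i$ in $\sigma$. For $1\le k\le n-1$, the top-$k$ list of $\sigma$ is $x=(x_1,\dots,x_k)$ with $x_j=\sigma^{-1}(j)$. The case $k=n-1$ gives complete rankings. In the analysis we name the items so that $\sigma_0$ is the identity.

For a ranking $\rho$, let $V_j^\rho(x)$ count the items outside $\{x_1,\dots,x_j\}$ that $\rho$ ranks ahead of $x_j$, and put $V_j=V_j^{\sigma_0}$. The Kendall distance from $x$ to $\sigma_0$ is

$$D=\sum_{j\le k}V_j=\sum_{j\le k}(x_j-j)+\#\{j'<j:\ x_{j'}>x_j\}. \tag{2}$$

Let $P_\theta$ be the MM with dispersion $\theta\ge0$. Under it the $V_j$ are independent [11], with

$$P_\theta(V_j=v)=e^{-\theta v}/\psi_j(\theta),\qquad 0\le v\le n-j,$$

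where $\psi_j$ normalizes. Thus $V_j$ is stochastically decreasing in $\theta$, and $P_\theta(V_j\ge t)\le e^{-\theta t}$. Since $\sigma$ and $\sigma^{-1}$ have the same law, $\sigma(1)-1$ is distributed as $V_1$. With $F=\sum_{j\le k}\log\psi_j$ we have $\mu(\theta):=E_\theta D=-F'(\theta)$ and $\operatorname{Var}_\theta D=F''(\theta)$.

Voters are independent. Each is an expert, with law $P_g=P_{\theta_g}$, with probability $r$, and otherwise has law $P_b=P_{\theta_b}$, where $\theta_g>\theta_b\ge0$. Put $w_\theta=\min\{n,1+1/\theta\}$ and $s_\theta=\min\{1,n\theta\}$, and define

$$c=\frac{\mu_b}{\mu_g},\quad \delta=\theta_g-\theta_b,\quad w=w_{\theta_b},\quad \nu=ke^{-\theta_b},\quad \gamma=\min\{1,\delta w\},\quad s=rs_{\theta_g}+(1-r)s_{\theta_b}.$$

Here $w$ is the width of the window from which a non-expert picks each item, and $s$ measures how far the population is from uniform. Always $s\ge r\gamma$, and $s=1$ if $\theta_b\ge1/n$.

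For $\theta'>\theta_b$, the Chernoff information $I(\theta')=-\min_{0\le u\le1}\log\sum_xP_{\theta'}(x)^uP_b(x)^{1-u}$ is the largest gap between $F$ and its chord over $[\theta_b,\theta']$. It increases with $\theta'$. Let $t^*$ be the average of $\mu$ over this interval. The gap is largest at the point $\theta^*$ with $\mu(\theta^*)=t^*$, and

$$P_\theta(x)=P_{\theta^*}(x)\exp\big(-I(\theta')+(\theta^*-\theta)(D-t^*)\big)\qquad\text{for }\theta\in\{\theta_b,\theta'\}. \tag{3}$$

We write $I=I(\theta_g)$. We write $I_\eta=I(\theta')$ for the $\theta'$ with $\mu_b/\mu(\theta')=\min\{c,1/\eta\}$, so that $I_\eta=I$ whenever $c\le1/\eta$.

The *risk* of a rule that labels lists is the larger of its error probabilities under $P_g$ and $P_b$. *Exact separation* means labelling all $m$ voters correctly. The *Borda ranking* sorts the items by the sample mean of $Y(i)=(k+1-\sigma(i))_+$, breaking ties arbitrarily.

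We use two published tools. The first is the displacement bound [3, Theorem 1.1]:

$$P_\theta(|\sigma(i)-i|\ge t)\le2e^{-\theta t}. \tag{4}$$

The second is negative association (NA) [10, 15]. Independent Bernoulli variables conditioned on their sum are NA. The property is preserved by independent unions and by increasing functions of disjoint sets of variables. Sums of bounded NA variables obey the same Chernoff bounds as independent ones. By (2), the set $A$ of listed items has probability proportional to $\prod_{i\in A}e^{-\theta i}$, so its indicators are NA under each $P_\theta$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless a dependence is stated.

## 3 STATISTICS OF TOP-$k$ RANKINGS UNDER AN INACCURATE CONSENSUS

We first relate the parameters to each other.

**Lemma 1.**

- (a) $\psi_j(\theta)\asymp\min\{n-j+1,w_\theta\}$, $\ \mu(\theta)\asymp ke^{-\theta}w_\theta$ and $F''(\theta)\asymp ke^{-\theta}w_\theta^2$. In particular $\nu\asymp\min\{k,\mu_b\}$.
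- (b) $\log(1+\delta w)\lesssim\log c\lesssim\delta w$. In particular $\gamma\asymp1-1/c$.
- (c) If $\delta w\le\Lambda$, then $w_{\theta_g}\asymp w$, $F''\asymp\nu w^2$ on $[\theta_b,\theta_g]$, and $I\asymp\gamma^2\nu$, with constants depending on $\Lambda$.

An oracle would threshold $D$. Replacing $\sigma_0$ by an estimate $\rho$ is unsafe, because one item that was never observed can add about $n$ to the distance. For an integer $T\ge1$ we therefore use

$$S_T^\rho=\sum_{j\le k}\min\{V_j^\rho,T\},\qquad S_T=S_T^{\sigma_0},\qquad M(\theta)=E_\theta S_T .$$

To measure the errors of $\rho$, let $a(i)=\#\{i'>i:\rho(i')<\rho(i)\}$. For $R\ge T$ put

$$h(i)=\min\{a(i),R\}\,\mathbf 1[i\le k+R],\qquad H(x)=\sum_{j\le k}h(x_j).$$

**Lemma 2.** For every $\rho$ and $\theta$, under $P_\theta$:

- (a) $S_T^\rho$ stochastically dominates $S_T$;
- (b) $S_T^\rho\le S_T+H$;
- (c) $E_\theta S_T^\rho\le e^{n\theta}E_\theta S_T$.

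By (a), errors in $\rho$ never make a non-expert more likely to pass as an expert. By (b), the harm they do to an expert is a linear function of the listed set. Next, truncation preserves concentration and nearly preserves differences of means.

**Lemma 3.**

- (a) For all real $\lambda$, $\ E_\theta e^{\lambda(S_T-M(\theta))}\le E_\theta e^{\lambda(D-\mu(\theta))}$.
- (b) If $T\ge w_\theta$, then $0\le M'(\theta)-\mu'(\theta)\lesssim ke^{-\theta}w_\theta^2\,e^{-T/(2w_\theta)}$.

Finally, we need the gaps between the expected Borda scores $B_\theta(i)=E_\theta Y(i)$.

**Lemma 4.** Let $\ell=\min\{k,w_\theta\}$ and $i<n$.

- (a) $B_\theta(i)-B_\theta(i+1)\gtrsim s_\theta B_\theta(i)/\max\{k,w_\theta\}$.
- (b) $B_\theta(i+1)\ge e^{-\theta}B_\theta(i)$. Moreover $B_\theta(1)\gtrsim k\ell/w_\theta$, and $B_\theta(1)$ increases with $\theta$.
- (c) If $\theta\le1$, then $B_\theta(i)-B_\theta(i+1)\gtrsim\theta(\ell^2/w_\theta)e^{-\theta(i-k)_+}$. If $\theta>1$ and $i\le k-8$, this difference is $\gtrsim1$.

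## 4 SEPARABILITY OF CONCENTRIC MIXTURES

### 4.1 Optimal separation of the sub-populations

A Borda ranking computed from few lists can be far from $\sigma_0$. The next lemma shows that it is still accurate enough for $S^\rho_T$.

**Lemma 5.** Let $\eta,\zeta>0$, $r\le1-\eta$, $L\ge1$ and $R=Lw$. There is $K=K(\eta,L,\zeta)$ with the following property. Suppose that $\gamma^2\nu\ge K$ and that $\rho$ is the Borda ranking of $N\ge K(1+w/k)/(s\gamma)^2$ lists from the mixture. Then, with $\mathbb E$ the expectation over $\rho$:

- (a) $\mathbb E\,E_gH\le\zeta\gamma\nu w$;
- (b) $\mathbb E\max_{T\le R}E_b(S_T^\rho-S_T)\le\zeta\gamma\nu w$;
- (c) if $w<n$, then $\mathbb E\,h(i)\le\zeta w$ for every $i\le R$.

In the algorithm below, $\Lambda$ and the integer $L_0$ depend only on $\eta$. The function $M$ is strictly decreasing and depends only on $n,k,T$. We set $M^{-1}(y)=0$ for $y\ge M(0)$, and $M^{-1}(0)=\infty$.

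> **Algorithm 1: learning a separation rule.**
> *Data:* a sample, a tolerance $\eta$, and a lower bound $\alpha$ on $r$. Put $N_1=\lceil12/\eta\rceil$ and $N_2=\lceil6/\alpha\rceil$. No list is used twice.
>
> 1. Let $\rho$ be the Borda ranking of half of the sample.
> 2. Let $\hat w$ be the maximum of $\rho(x_1)$ over $N_1$ lists, and put $T=L_0\hat w$.
> 3. Let $\hat M_b$ be the maximum of $S_T^\rho$ over $N_1$ lists, and $\hat M_g$ its minimum over $N_2$ lists.
> 4. Put $\hat\theta_b=M^{-1}(\hat M_b)$ and $\hat\theta_g=\min\{M^{-1}(\hat M_g),\ \hat\theta_b+\Lambda/\hat w\}$.
> 5. Let $\hat t$ be the average of $M$ between $\hat\theta_b$ and $\hat\theta_g$.
>
> *Result:* the rule "expert if and only if $S_T^\rho(x)\le\hat t$".

**Theorem 6.** For every $\eta\in(0,1/2)$ there is $K=K(\eta)$ such that the following holds for all $n$, $k$ and $\theta_g>\theta_b\ge0$. Let $0<\alpha\le r\le1-\eta$, suppose that $I_\eta\ge K\log(2/\alpha)$, and put

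$$m_0=\frac1\alpha+\frac{1+w/k}{s^2(1-1/c)^2}.$$

- (a) From at least $Km_0$ lists, Algorithm 1 returns, with probability at least $0.9$, a rule of risk at most $\frac14e^{-(1-\eta)I_\eta}$.
- (b) If $m\ge Km_0\log(2/\epsilon)$, the $m$ voters can be labelled in time $O_\eta(mk\log n\log(2/\epsilon))$ so that, after discarding an event of probability at most $\epsilon$, the expected number of errors is at most $me^{-(1-\eta)I_\eta}$. In particular, exact separation has probability at least $1-\epsilon-me^{-(1-\eta)I_\eta}$.

To compare with (1), take $c>2$ and $\alpha=r$. Then $s\gtrsim r$, so $m_0\lesssim n/(kr^2)$. If also $\theta_b\ge1/n$, then $m_0\asymp1/r+w/k$. On the other hand $(c-2)\mu_g\le\mu_b\lesssim kw$, so (1) is at least of order $(n/k)^2(n/w)^2r^{-2}\log(2/\epsilon)$.

The theorem allows exactly uniform non-experts and arbitrarily accurate experts. For all $c\ge2$ its exponent is at least of order $\min\{k,\mu_b\}$.

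With fewer than about $w/k$ voters, many listed items are seen only once. Separation may still be possible by counting overlaps.

**Theorem 7.** Let $1+\eta\le c\le1/\eta$ and $\eta\le r\le1-\eta$. There is $K=K(\eta)$ such that the following holds when $K\le m\le w/(\eta k)$. Score each voter by the number of their items that occur in some other list. Cut the sorted scores at the largest gap, and call the higher group experts. This separates exactly with probability at least

$$1-2e^{-\eta m/8}-4m\,e^{-mk^2/(Kw)}.$$

Both theorems have converses.

**Theorem 8.** Let $c\le1/\eta$ and $\eta\le r\le1-\eta$. There is $K=K(\eta)$ such that the following hold, even for algorithms that know $\theta_g$, $\theta_b$ and $r$.

- (a) Even if $\sigma_0$ is known, each voter is mislabelled with probability at least $p^*=\eta e^{-I-K\sqrt I}$, and exact separation has probability at most $e^{-mp^*}$.
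- (b) If $1\le N\le w/(Kk)$, then for every learner there is $\sigma_0$ such that, with probability at least $1/3$, the rule learned from $N$ lists has risk at least $\frac14e^{-KNk^2/w}$.
- (c) If $mk\le w/K$ and $mk^2/w\le(\log m)/K$, then for uniformly random $\sigma_0$ exact separation has probability at most $Km^{-1/3}$.

For fixed $c$ and $r$, part (a) shows that the exponent in Theorem 6 is optimal. Since $I\asymp k$ when $w\ge2$, part (b) shows that $m_0\asymp1+w/k$ is the optimal sample size for learning a rule with that exponent.

**Corollary 9.** Fix $c>1$ and $r\in(0,1)$, and let $n,k,\theta_b,m$ vary.

- (a) Suppose that $m/(1+w/k)\to\infty$. If $\liminf I/\log m>1$, exact separation is achieved with probability tending to 1. If $\limsup I/\log m<1$, every algorithm achieves it with probability tending to 0.
- (b) For each $\epsilon\in(0,1/2)$ there is $K=K(c,r,\epsilon)$ such that the following holds for $m\ge K$. Put
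$$\mathcal E=\min\{k,\ \mu_b,\ mk^3/\mu_b\}.$$
If $\mathcal E\ge K\log m$, one of the two algorithms above separates exactly with probability at least $1-\epsilon$. If $\mathcal E\le(\log m)/K$, every algorithm succeeds with probability at most $\epsilon$ for some $\sigma_0$.

### 4.2 The cost of estimating the consensus ranking

Lemma 4 also settles the other question of [8], on ordering consecutive items.

**Theorem 10.** Let $0<\theta\le1$, $i<n$ and $\epsilon\le1/8$, and put

$$m_i=\theta^{-2}\max\{1,w_\theta/k\}\,e^{\theta(i-k)_+}.$$

From $O(m_i\log(1/\epsilon))$ lists drawn from $P_\theta$, Borda orders the items of ranks $i$ and $i+1$ correctly with probability at least $1-\epsilon$. Every estimator that does so for all $\sigma_0$ needs $\Omega(m_i\log(1/\epsilon))$ lists.

The cost is thus exponential in $i-k$, so the polynomial bound of [8, Theorem 7] fails, for example, at $k=1$, $\theta=1$, $i=n-1$. This is why Theorem 6 cannot be obtained by first recovering $\sigma_0$.

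## 5 CONCLUSIONS

For each fixed ratio $c>1$ and proportion $r$, we have found the optimal error exponent for separating experts from non-experts, the number of voters needed to learn a rule that attains it, and the threshold for exact separation.

Three questions remain. When $c\to\infty$, Theorem 6 gives $I_\eta$, which can be smaller than $I$. We have not shown that $m_0$ is optimal as $r\to0$ or $c\to1$. Finally, our constants are not optimized, and we have not studied the algorithm empirically.

---

# Supplementary Material

## A. Proof of Lemma 1

(a) Let $u=\min\{n-j+1,w_\theta\}$. The terms of $\psi_j$ with $v\le u-1$ are at least $1/e$, and $\psi_j\le\min\{n-j+1,(1-e^{-\theta})^{-1}\}\le u$. So $\psi_j\asymp u$.

If $\theta\le1$, then $u\ge2$, each of the values $0,\dots,\lfloor u\rfloor-1$ has probability $\asymp1/u$, and $EV_j^2\lesssim u^2$. If $\theta>1$, then $u\asymp1$, $P(V_j=0)\asymp1$ and $P(V_j=1)\asymp EV_j^2\asymp e^{-\theta}$. In both cases $EV_j\asymp e^{-\theta}u$ and $\operatorname{Var}V_j\asymp e^{-\theta}u^2$. Now sum over $j$, noting that $u\ge w_\theta/2$ for $j\le\lceil k/2\rceil$.

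(b) By (a), $\log c=\int_{\theta_b}^{\theta_g}F''/\mu\asymp\int_{\theta_b}^{\theta_g}w_\theta\,d\theta$. The function $1/w_\theta=\max\{1/n,\theta/(1+\theta)\}$ is nondecreasing and 1-Lipschitz. So $w/(1+(\theta-\theta_b)w)\le w_\theta\le w$ for $\theta\ge\theta_b$, and we integrate.

(c) The same inequality and (a) give the first two claims. The largest gap between $F$ and its chord lies between $\delta^2\min F''/8$ and $\delta^2\max F''/8$. ∎

## B. Proof of Lemma 2

Given $x_1,\dots,x_{j-1}$, the variable $V_j^\rho$ is the image of $V_j$ under a fixed permutation of $\{0,\dots,n-j\}$. The probabilities of $V_j$ are nonincreasing, so $P(V_j^\rho<t\mid x_1,\dots,x_{j-1})\le P(V_j<t)$. Coupling one coordinate at a time gives (a). Any two of these probabilities are within a factor $e^{n\theta}$, which gives (c).

For (b), note that $V_j^\rho\le V_j+a(x_j)$. This handles the terms with $x_j\le k+R$. If $x_j>k+R$, then $V_j\ge x_j-j>T$, so the $j$-th term of $S_T$ already equals $T$. ∎

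## C. Proof of Lemma 3

(a) This is a standard convex-order comparison [20], and we include the argument. Fix $j$ and write $V=V_j$, $X=\min\{V,T\}$, $u=\lambda(X-EX)$ and $u'=\lambda(V-EV)$. By convexity,

$$Ee^{u'}-Ee^u\ge E[(u'-u)e^u]=\operatorname{Cov}(\lambda(V-X),e^u)\ge0,$$

because both arguments of the covariance are monotone in $V$ in the same direction. Multiply over $j$.

(b) We have $M'-\mu'=\sum_j\operatorname{Cov}((V_j-T)_+,V_j)$. Each term lies between $0$ and $E[V_j^2\mathbf 1(V_j>T)]$. This vanishes if $w_\theta=n$. Otherwise $\theta\ge1/w_\theta$, so $P(V_j\ge t)\le e^{-\theta}e^{-(t-1)/w_\theta}$ for $t\ge1$, and summation gives the bound. ∎

## D. Proof of Lemma 4

Exchanging items $i$ and $i+1$ in a ranking with $\sigma(i)<\sigma(i+1)$ adds exactly one inversion. With $X=Y(i)-Y(i+1)$, it follows that for every $f\ge0$,

$$EX=\tanh(\theta/2)\,E|X|,\qquad Ef(Y(i+1))\ge e^{-\theta}Ef(Y(i)). \tag{5}$$

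Generate the list one position at a time. Suppose that the first of the two items appears at position $j\le k$, and put $y=k+1-j\ge Y(i)$. At each position $j'$ with $j<j'\le j+y/2$, the other item is chosen with conditional probability at most $1/\psi_{j'}\lesssim1/\min\{y,w_\theta\}$, since $n-j'+1\ge y/2$. By a union bound, $|X|\gtrsim\min\{y,w_\theta\}$ with conditional probability at least $1/2$. Therefore

$$B_\theta(i)-B_\theta(i+1)\gtrsim\min\{\theta,1\}\,E\min\{Y(i),w_\theta\}. \tag{6}$$

(a) Use $\min\{Y(i),w_\theta\}\ge Y(i)\ell/k$ and $\min\{\theta,1\}w_\theta\asymp s_\theta$ in (6).

(b) The first claim follows from (5). Since $\sigma(1)-1$ has the law of $V_1$, the mean $B_\theta(1)$ increases with $\theta$. Also $P(\sigma(1)\le\lceil\ell/2\rceil)\gtrsim\ell/w_\theta$, and $Y(1)\ge k/2$ on this event. This gives $B_\theta(1)\gtrsim k\ell/w_\theta$, and also $E\min\{Y(1),w_\theta\}\gtrsim\ell^2/w_\theta$.

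(c) If $i\le k-4w_\theta$, then $w_\theta<n$ and $\theta w_\theta\ge1$. By (4) with $t=3w_\theta$ we get $E\min\{Y(i),w_\theta\}\ge w_\theta/2$. Through (6) this proves the claim for these $i$, including the claim for $\theta>1$, where $w_\theta\le2$.

For $\theta\le1$ and the remaining $i$, iterate (5) from $i_0=\max\{1,\lfloor k-4w_\theta\rfloor\}$. Since $\theta(i-i_0)\le\theta(i-k)_++9$, we get $E\min\{Y(i),w_\theta\}\gtrsim(\ell^2/w_\theta)e^{-\theta(i-k)_+}$. Apply (6). ∎

## E. Proof of Lemma 5

Hidden constants in this proof depend only on $\eta$ and $L$. Let $B=rB_g+(1-r)B_b$, which is nonincreasing by Lemma 4. Let $\hat B(i)$ be the sample mean of $Y(i)$, and $v(i)$ its variance for one list from the mixture. Fix $i\le k+R$, and put $G_t=B(i)-B(i+t)$ and $u=\lceil w\rceil$.

If $\rho$ ranks $i+t$ ahead of $i$, then $\hat B(i+t)\ge\hat B(i)$. For $t>u$ this forces either $\hat B(i)\le B(i)-G_u/2$ or $\hat B(i+t)\ge B(i+t)+G_t/2$. On the first event we use $h(i)\le R$. Chebyshev's inequality gives

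$$\mathbb E\,h(i)\lesssim\sum_{t\le u}\min\Big\{1,\frac{v(i)+v(i+t)}{NG_t^2}\Big\}+\frac{w\,v(i)}{NG_u^2}+\sum_{t>u}\frac{v(i+t)}{NG_t^2}. \tag{7}$$

Terms involving an item beyond $n$ are omitted. We shall use $\sum_{t\ge1}\min\{1,y/t^2\}\lesssim\min\{y,\sqrt y\}$. Note also that $\mathbb E\,E_\theta H=\sum_iP_\theta(i\text{ is listed})\,\mathbb E\,h(i)$, and that these probabilities sum to $k$.

**Case 1: $k>w$.** Here $w=1+1/\theta_b<n$ and $s=1$. For an item $i'$ and $t\ge1$, the event $|Y(i')-(k+1-i')_+|\ge t$ implies $|\sigma(i')-i'|\ge t+(i'-k-1)_+$. Applying (4) to both components,

$$v(i')\lesssim e^{-\theta_b}w^2e^{-(i'-k-1)_+/w}.$$

Put $i_1=k+R+u$ if $\theta_b\le1$, and $i_1=k-8$ otherwise. Let $i\le i_1-u$. Lemma 4(c) and $1-r\ge\eta$ give $G_t\gtrsim t$ while $i+t\le i_1$. Beyond that point $G_t\ge G_u\gtrsim w$, and $\sum_{i'>i_1}v(i')\lesssim e^{-\theta_b}w^3$.

So the last two terms of (7) are $O(e^{-\theta_b}w/N)$. The first is $O(\min\{y,\sqrt y\})$ with $y=e^{-\theta_b}w^2/N$. Using $\sqrt y$ if $\theta_b\le1$ and $y$ otherwise,

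$$\mathbb E\,h(i)\lesssim e^{-\theta_b}w/\sqrt N\le e^{-\theta_b}w\gamma/\sqrt K .$$

If $\theta_b\le1$, this covers every $i\le k+R$. If $\theta_b>1$, it misses only $O(1)$ items, all larger than $k-10$, and each has $h(i)\le R=O(1)$. Hence for both components

$$\mathbb E\,E_\theta H\lesssim\gamma\nu w/\sqrt K+1 .$$

Since $\gamma\nu w\ge\gamma^2\nu\ge K$, this proves (a) for large $K$, and (b) follows by Lemma 2(b). Part (c) holds because $k\ge K$, so the missed items exceed $R$.

**Case 2: $k\le w$.** Now $w\ge k\ge K$, so $\theta_b\le2/w$ and $\nu\asymp k$. Put

$$\Gamma(i)=rs_{\theta_g}B_g(i)+(1-r)s_{\theta_b}B_b(i).$$

By Lemma 4(a), both components satisfy $B_\theta(i+t)\le e^{-\kappa s_\theta t/w}B_\theta(i)$ for an absolute $\kappa>0$. Thus $G_t\gtrsim\min\{1,t/w\}\Gamma(i)$. We also have

$$v(i+t)\le kB(i)\ \ (t\ge0),\qquad \sum_{i'}v(i')\le k^3,\qquad B(i)\ge\eta B_b(i)\gtrsim k^2/w .$$

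The first two bounds hold because $0\le Y\le k$ and $\sum_{i'}Y(i')\le k^2$. The third is Lemma 4(b).

Let $0<\xi\le e^{-3(L+1)}$, to be chosen later. Call an item $i\le k+R$ *regular* if $\Gamma(i)\ge\xi sB(i)$, and *irregular* otherwise. Put $\tau^2=w/(Nks^2)\le\gamma^2/K$. For regular $i$, the summands in the first term of (7) are $O(\min\{1,(w\tau/(\xi t))^2\})$, and the other two terms are $O(w\tau^2/\xi^2)$. So if $K\ge\xi^{-2}$,

$$\mathbb E\,h(i)\lesssim w\gamma/(\xi\sqrt K). \tag{8}$$

If all items are regular, (8) proves the lemma for large $K$, as in Case 1.

Suppose that some $i$ is irregular. The ratio $\Gamma(i)/B(i)$ is a weighted average of $s_{\theta_g}\ge s_{\theta_b}$. It is therefore at least $s_{\theta_b}$. If $B_g(i)\ge\xi B_b(i)$, it is also at least

$$\frac{r\xi s_{\theta_g}+(1-r)s_{\theta_b}}{r\xi+1-r}\ge\xi s .$$

So irregularity forces both $n\theta_b<\xi$ and $B_g(i)<\xi B_b(i)$. The first inequality gives $w=n$, which makes (c) vacuous. The second gives $\gamma=1$. Indeed, if $\delta w\le1$, then $\theta_g\le3/w$, and Lemma 4(b) would yield

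$$B_g(i)\ge e^{-\theta_gi}B_g(1)\ge e^{-3(L+1)}B_b(1)\ge\xi B_b(i).$$

For (b), Lemma 2(c) now gives $E_b(S_T^\rho-S_T)\le(e^\xi-1)kn\lesssim\xi\nu w$.

For (a), let $Z$ count the irregular items in an expert's list. Their scores are distinct positive integers, so

$$E_gZ^2/2\le\sum_{i\text{ irregular}}B_g(i)\le\xi\sum_iB_b(i)\le\xi k^2 .$$

Irregular items thus contribute at most $Rk\sqrt{2\xi}\lesssim\sqrt\xi\,\nu w$ to $E_gH$, and (8) bounds the rest. Choose $\xi$ small in terms of $\eta,L,\zeta$, and then $K$ large. ∎

## F. Proof of Theorem 6

We choose constants in the order $K_1,\Lambda,\zeta,L_0,\zeta',K$, each depending only on $\eta$ and the earlier ones. Hidden constants depend only on $\eta$, $K_1$ and $\Lambda$.

By Lemma 1, $\gamma\asymp1-1/c$ and $I_\eta\asymp\gamma^2\nu$. So for large $K$, Lemma 5 applies to $\rho$ with $L=L_0K_1$ and with $\zeta'$ in place of $\zeta$. Put $\Delta=\gamma\nu w$.

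**Step 1: the scale.** A non-expert lists any given item first with probability at most $1/\psi_1(\theta_b)$. So each list has $\rho(x_1)>\psi_1(\theta_b)/2\gtrsim w$ with probability at least $\eta/2$. All $N_1$ lists fail to do so with probability at most $e^{-6}$.

If $w=n$, then $\hat w\le w$. Otherwise use $\rho(x_1)\le x_1+a(x_1)$. We have $P(x_1>K_1w/2)\le e^{1-K_1/2}$, and Lemma 5(c) gives $P(x_1\le K_1w/2,\ a(x_1)\ge w)\le\zeta'$. So for large $K_1$ and small $\zeta'$, with probability at least $0.99$,

$$w/K_1\le\hat w\le K_1w. \tag{9}$$

In that case $L_0w/K_1\le T\le R$. By Lemma 5 and Markov's inequality, with probability at least $0.98$,

$$E_gH\le100\zeta'\Delta,\qquad \max_{T'\le R}E_b(S_{T'}^\rho-S_{T'})\le100\zeta'\Delta. \tag{10}$$

Here the second quantity is nonnegative by Lemma 2(a). From now on we condition on $\rho$ and $\hat w$ satisfying (9) and (10).

**Step 2: the constants.** By Lemma 1(b) we can choose $\Lambda\ge K_1$ with $\mu(\theta_b+\Lambda/(K_1w))\le\eta\mu_b$. Put

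$$\theta_1=\min\{\theta_g,\ \theta_b+\Lambda/\hat w\},\qquad I_1=I(\theta_1).$$

Then $I_1\ge I_\eta$, $\ \theta_1-\theta_b\asymp\gamma/w$, and $I_1\asymp\gamma^2\nu\asymp(\theta_1-\theta_b)\Delta$.

Let $\theta_2=\theta_b+(\Lambda K_1+1)/w$ and $J=[\theta_b-1/(2w),\theta_2]\cap[0,\infty)$. Since $1/w_\theta$ is 1-Lipschitz, $w_\theta\asymp w$ and $-\mu'\asymp\nu w^2$ on $J$. Given a small $\zeta$, Lemma 3(b) lets us choose $L_0$ so that

$$0\le M'-\mu'\le\zeta\nu w^2\quad\text{and}\quad-M'\asymp\nu w^2\qquad\text{on }J. \tag{11}$$

The variable $H$ is a sum of NA variables with values in $[0,R]$. The Chernoff bound and (10) give

$$P_g(H\ge\zeta\Delta)\le(100e\zeta'/\zeta)^{\zeta\Delta/R}\le e^{-I_1} \tag{12}$$

for small $\zeta'$, because $\Delta/R=\gamma\nu/L\gtrsim I_1/L$.

**Step 3: the threshold.** We have $F''(\theta)\lesssim\nu w^2$ for every real $\theta\ge\theta_b-1/(2w)$. For $\theta\ge0$ this is Lemma 1(a). Negative $\theta$ arise only when $w=n$ and $\nu\asymp k$, and then $F''\le kn^2$ suffices. Apply Lemma 3(a) with $|\lambda|$ a small multiple of $\zeta\gamma/w$. For both components,

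$$P_\theta(|S_T-M(\theta)|\ge\zeta\Delta)\le2e^{-\Omega(\zeta^2I_\eta)}. \tag{13}$$

For large $K$, the hypothesis $I_\eta\ge K\log(2/\alpha)$ makes (12) and (13) smaller than $10^{-3}/(N_1+N_2)$.

Consider a list with dispersion $\theta$. By Lemma 2(a), the right side of (13) bounds the probability that $S_T^\rho<M(\theta)-\zeta\Delta$. The probability that $S_T^\rho>M(\theta)+2\zeta\Delta$ is at most that bound plus an extra term. For an expert the extra term is $e^{-I_1}$, by Lemma 2(b) and (12). For a non-expert it is $100\zeta'/\zeta$: couple $S_T^\rho$ above a copy of $S_T$ by Lemma 2(a), and apply Markov's inequality and (10) to the difference.

Except with probability $2e^{-6}$, the $N_1$ lists defining $\hat M_b$ include a non-expert and the $N_2$ lists defining $\hat M_g$ include an expert. Apply the lower deviation bound to all these lists. Apply the upper one to the $N_1$ lists and to the first expert among the $N_2$. Since $M(\theta_g)\le M(\theta_b)$, for small $\zeta'$ we get, with probability at least $0.98$,

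$$|\hat M_b-M(\theta_b)|\le2\zeta\Delta,\qquad|\hat M_g-M(\theta_g)|\le2\zeta\Delta .$$

By (11), for small $\zeta$ the map $y\mapsto\min\{M^{-1}(y),\theta_2\}$ is $O(1/(\nu w^2))$-Lipschitz on $[0,M(\theta_b)+2\zeta\Delta]$. So $\hat\theta_b=\theta_b+O(\zeta\gamma/w)$. Then $\hat\theta_b+\Lambda/\hat w\le\theta_2$, and hence $\hat\theta_g=\theta_1+O(\zeta\gamma/w)$.

It follows that $\hat t$ is within $O(\zeta\Delta)$ of the average of $M$ over $[\theta_b,\theta_1]$. By (11), $M-\mu$ varies by $O(\zeta\Delta)$ on this interval. With $t^*$ and $\theta^*$ as in (3) for $\theta'=\theta_1$,

$$\hat t-M(\theta)=t^*-\mu(\theta)+O(\zeta\Delta)\qquad\text{for }\theta\in\{\theta_b,\theta_1\}. \tag{14}$$

**Step 4: the risk.** Let $\theta\in\{\theta_b,\theta_1\}$, $\lambda=\theta^*-\theta$ and $|t-\hat t|\le\zeta\Delta$. By Lemma 3(a), (14) and (3),

$$E_\theta e^{-\lambda(S_T-t)}\le e^{O(\zeta|\lambda|\Delta)}\,E_\theta e^{-\lambda(D-t^*)}\le e^{-(1-O(\zeta))I_1}.$$

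For $\theta=\theta_b$ we have $\lambda>0$, so Lemma 2(a) and Markov's inequality give

$$P_b(S_T^\rho\le\hat t)\le P_b(S_T\le\hat t)\le e^{-(1-O(\zeta))I_1}.$$

For $\theta=\theta_1$ we have $\lambda<0$. Since $\theta_g\ge\theta_1$ and $S_T$ is stochastically decreasing in $\theta$, Lemma 2(b) and (12) give

$$P_g(S_T^\rho>\hat t)\le P_{\theta_1}(S_T>\hat t-\zeta\Delta)+e^{-I_1}\le2e^{-(1-O(\zeta))I_1}.$$

For small $\zeta$ and large $K$, both bounds are at most $\frac14e^{-(1-\eta)I_\eta}$. The excluded events have total probability at most $0.05$. This proves (a).

**Step 5: labelling the sample.** Split the sample into two halves, and each half into $Q=\lceil25\log(2/\epsilon)\rceil$ blocks. Run Algorithm 1 on each block, increasing $K$ so that (a) applies. Label each voter by a majority vote of the $Q$ rules from the other half.

By Hoeffding's inequality, except with probability $\epsilon$, at least $3Q/4$ rules in each half satisfy the risk bound in (a). When this holds for the half that votes, a wrong majority requires at least $Q/4$ of those rules to err. The voter is independent of that half, so Markov's inequality bounds the probability of this by $e^{-(1-\eta)I_\eta}$. Sum over the voters.

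For the running time, we count arithmetic operations and exponentials at unit cost. Borda sorts only the listed items. The others are ordered by name, and their ranks are found by binary search. One value of $S_T^\rho$ then takes $O(k\log n)$ operations, by inversion counting. One value of $M$ takes $O(k)$ operations, by geometric sums. Step 3 tolerates errors $O(\zeta\gamma/w)$ in the inversions. Since $\gamma\ge k^{-1/2}$ and $\theta_2\le\log k+O(1)$, they need $O_\eta(\log n)$ bisection steps. A Riemann sum with $\lceil1/\zeta\rceil$ nodes gives $\hat t$ to within $O(\zeta\Delta)$. ∎

## G. Proof of Theorem 7

Hidden constants depend only on $\eta$. Put $A=mk^2/w$. Since $w\ge\eta Kk$ is large, Lemma 1 gives $\delta w\asymp1$, $\theta_g\lesssim1/w$ and $\psi_j\asymp w$ for both components and all $j\le k$.

Let $p_\theta(i)=e^{-\theta(i-1)}/\psi_1(\theta)\lesssim1/w$. At position $j$, an item $i$ not yet listed is chosen with probability $e^{-\theta v}/\psi_j$ for some $v\in[i-j,i-1]$, and $\psi_1-k\le\psi_j\le\psi_1$. Hence

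$$\pi_\theta(i):=P_\theta(i\text{ is listed})=kp_\theta(i)\,(1+O(k/w)).$$

Except with probability $2e^{-\eta m/8}$, each group contains at least $\eta m/2$ voters. Condition on such an assignment of types. Let $r'$ be its fraction of experts, and $p=r'p_g+(1-r')p_b$.

Fix a voter with dispersion $\theta$, and let $U$ be the set of items in the other lists. Since $mkp(i)=O(1)$, we have $P(i\in U)=1-e^{-mkp(i)}+O(k/w)$. The voter's expected score is therefore

$$o_\theta+O(A/m),\qquad\text{where }o_\theta=k\langle p_\theta,1-e^{-mkp}\rangle\lesssim A .$$

By stochastic order, $\langle p_g-p_b,f\rangle\ge0$ for every nonincreasing $f$. For a small constant $\kappa>0$, the function $1-e^{-mkp(i)}-\kappa mkp(i)$ is nonincreasing in $i$, and so is $p_b$. Consequently

$$o_g-o_b\ge\kappa mk^2\langle p_g-p_b,p\rangle\ge\kappa mk^2r'\|p_g-p_b\|_2^2 .$$

Now $\log(p_g(1)/p_b(1))=\int_{\theta_b}^{\theta_g}E_\theta V_1\,d\theta\asymp1$, and this log-ratio drops by $\delta\asymp1/w$ with each further item. So $p_g-p_b\gtrsim1/w$ on $\Omega(w)$ items. We conclude that $o_g-o_b\asymp A$.

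The indicators of $U$ are NA, and so are those of the voter's own list. Apply the Chernoff bound first to $\sum_{i\in U}\pi_\theta(i)$, which is the expected score given $U$, and then to the score given $U$. For large $m$, the score is within $(o_g-o_b)/5$ of $o_\theta$ except with probability $4e^{-\Omega(A)}$.

If this holds for every voter, each group's scores span at most $\frac25(o_g-o_b)$, and the groups are at least $\frac35(o_g-o_b)$ apart. The largest gap separates them. ∎

## H. Proof of Theorem 8

Hidden constants depend only on $\eta$.

(a) Use (3) with $\theta'=\theta_g$. By Jensen's inequality and Lemma 1(c),

$$\sum_x\min\{P_g(x),P_b(x)\}\ge e^{-I}E_{\theta^*}e^{-\delta|D-t^*|}\ge e^{-I-\delta\sqrt{F''(\theta^*)}}\ge e^{-I-K\sqrt I}.$$

So the Bayes error for one voter is at least $p^*$. When all parameters are known, the voters are independent. The best probability of exact separation is then at most $(1-p^*)^m$.

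(b) By Lemma 1, $\psi_j\gtrsim w$ for both components and all $j\le k$. So a list avoids any fixed set $U$ of at most $Nk$ items with probability at least

$$\prod_{j\le k}(1-Nk/\psi_j)\ge e^{-O(Nk^2/w)}. \tag{15}$$

Draw $\sigma_0$ uniformly, and let $U$ be the set of items in the training lists. Condition on these lists, the learner's randomness and the true ranks of the items of $U$. By (2), the likelihood depends on $\sigma_0$ only through these ranks. The remaining ranks are therefore assigned uniformly at random.

The learned rule gives the same label, say non-expert, to at least half of the lists avoiding $U$. Let $q(\sigma_0)\in[0,1]$ be its error probability under $P_g$ conditionally on avoiding $U$. By symmetry, $q$ has posterior mean at least $1/2$, so $q\ge1/4$ with probability at least $1/3$. Multiply by (15). The resulting bound holds on average over $\sigma_0$, and hence for some $\sigma_0$.

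(c) Call a voter *isolated* if their list is disjoint from all the others. Let $Z_g$ and $Z_b$ count the isolated voters of each type. By (15) with $N=m$, both have mean at least $\eta m^{3/4}$ if $K$ is large.

Given $\sigma_0$, resampling one voter changes either count by at most one plus the number of other lists that meet the old or the new list. A random list meets a given one with probability $O(k^2/w)$, so the change has second moment $O(\log^2m)$. The Efron–Stein inequality gives variance $O(m\log^2m)$. By Chebyshev's inequality, $Z_g,Z_b\ge\eta m^{3/4}/2$ except with probability $O(m^{-1/3})$.

For uniform $\sigma_0$, the joint law of types and lists is invariant under renaming items and under permuting voters. Take two isolated voters, exchange them, and exchange the names of their items position by position. This leaves the data unchanged and swaps their types. So the posterior law of the types is invariant under permutations of the isolated voters.

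A labelling that gives each type to at least $\eta m^{3/4}/2$ isolated voters therefore has posterior probability $O(m^{-3/4})$. Any other labelling is correct only on the exceptional event above. ∎

## I. Proof of Corollary 9

Hidden constants depend on $c$, $r$ and, in (b), $\epsilon$. Take $\eta$ small and $\alpha=\eta$. Then $I_\eta=I\asymp\nu$ and $m_0\asymp1+w/k$.

(a) For the first claim, choose $\eta$ so that $(1-\eta)\liminf I/\log m>1$, and let $\epsilon\to0$ slowly in Theorem 6(b). For the second, $mp^*\to\infty$ in Theorem 8(a).

(b) We have $\mathcal E\asymp\min\{\nu,mk^2/w\}$. Indeed, if $\theta_b\le1$, then $\nu\asymp k$ and $\mu_b\asymp kw$. If $\theta_b>1$, then $w\asymp1$ and both sides are $\asymp\nu$.

Suppose that $\mathcal E\ge K\log m$. There is a constant $K_2$ such that Theorem 6(b), with $\epsilon/2$, gives the claim when $m\ge K_2(1+w/k)$. Otherwise, as $m\ge2K_2$, we have $m\le2K_2w/k$. Theorem 7 with a sufficiently small $\eta$ then gives the claim.

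Suppose that $\mathcal E\le(\log m)/K$, and let $K_3\ge2$ be the constant of Theorem 8. If $mk>w/K_3$, then $mk^2/w\gtrsim\nu$, so $I\lesssim\mathcal E$. For large $K$ this gives $mp^*\ge\sqrt m$, and Theorem 8(a) applies. If $mk\le w/K_3$, then $w\ge2$ and $mk^2/w\le k\asymp\nu$. So $mk^2/w\lesssim\mathcal E$, and Theorem 8(c) applies. ∎

## J. Proof of Theorem 10

Let $X=Y(i)-Y(i+1)$, $\ell=\min\{k,w_\theta\}$ and $p=(\ell/w_\theta)e^{-\theta(i-k)_+}$, so that $m_i=1/(\theta^2p)$. Lemma 4(c) gives $EX\gtrsim\theta\ell p$. We claim that

$$P(|X|\ge t)\lesssim p\,e^{-t/(4\ell)}\qquad\text{for }t\ge1. \tag{16}$$

If $k\le w_\theta/2$, then $|X|\le\ell$. Each of the two items is listed with probability at most $\sum_{j\le k}e^{-\theta(i-j)_+}/\psi_j\lesssim p$, which gives (16).

If $k>w_\theta/2$, then $p\asymp e^{-\theta(i-k)_+}$. For $i\le k$ use $|X|\le1+|\sigma(i)-i|+|\sigma(i+1)-i-1|$, and for $i>k$ use $|X|\le\max\{Y(i),Y(i+1)\}$. In both cases (4) gives $P(|X|\ge t)\lesssim pe^{-\theta t/2}$. Either $w_\theta<n$, so that $\theta\ge1/(2\ell)$, or $w_\theta=n$, so that $|X|\le\ell$. This proves (16).

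For $0\le\lambda\le1/(8\ell)$, it follows from (16) that

$$Ee^{-\lambda X}\le1-\lambda EX+\lambda^2E\big[X^2e^{\lambda|X|}\big]\le1-\lambda EX+O(\lambda^2\ell^2p).$$

Take $\lambda$ to be a small multiple of $\theta/\ell$. Then the sum of $m$ independent copies of $X$ is nonpositive with probability at most $e^{-\Omega(m\theta^2p)}$, which is the upper bound.

For the lower bound, compare $\sigma_0$ with the consensus in which the two items are exchanged. The log-likelihood ratio of one list is $\theta\operatorname{sign}(X)$. By the exchange argument behind (5), and by (16), the Kullback–Leibler divergence is

$$\mathrm{KL}=\theta\tanh(\theta/2)\,P(X\ne0)\lesssim\theta^2p .$$

By the Bretagnolle–Huber inequality, the two error probabilities of any estimator sum to at least $\frac12e^{-m\,\mathrm{KL}}$. Hence $m\gtrsim m_i\log(1/(4\epsilon))\asymp m_i\log(1/\epsilon)$. ∎
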